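\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\abstractname}{Summary}

\title{Sparse Superposition Codes with $L$ Sections and the Best Equally Spaced
Dictionary Have Capacity Loss $\exp\{-\Theta(L/\ln L)\}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse superposition codes with Bernoulli or binomial dictionary approach the capacity of the Gaussian channel as the number $L$ of sections grows (Takeishi et al.\ in 2014, 2019, 2025). These results rest on the central limit theorem, and the loss of rate decays polynomially in $L$. We study the smallest loss over all dictionaries with $d+1$ equally spaced levels, where the codelength tends to infinity for each $L$. For fixed $d\ge1$ and fixed signal-to-noise ratio $v\ge1$, we prove that it is
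\[
\exp\Bigl\{-\Bigl(\frac{\pi^2d^2}{1+v}+o(1)\Bigr)\frac{L}{\ln L}\Bigr\}
\qquad(L\to\infty).
\]
For $0<v<1$ we determine the exponent up to a constant factor. The exponent is attained by entries with asymmetric and non-identical distributions, whereas every i.i.d.\ dictionary on these levels has at least polynomial loss.
\end{abstract}

\section{Introduction}
A sparse superposition code (SS code) is specified by a matrix, the dictionary, whose columns are divided into $L$ sections. A codeword is the sum of one column from each section. With a Gaussian dictionary, these codes achieve the capacity $C$ of the additive white Gaussian noise (AWGN) channel, both with maximum likelihood decoding \cite{JB12} and, after power allocation, with efficient decoding \cite{JB14}.

A dictionary held in memory has only finitely many levels. Takeishi et al.\ \cite{TKT14,TT19} showed that fair random signs suffice for maximum likelihood decoding. Takeishi and Takeuchi \cite{TT25} then treated sums of $d$ fair signs, which take $d+1$ equally spaced values. Their bound allows a gap to capacity of order $(dL)^{-1/4}$. They raised the question of how many bits an entry needs, and pointed out that their method breaks down for biased signs.

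In this paper, we ask how much rate must be lost when the dictionary has $L$ sections and $d+1$ equally spaced levels, but is otherwise arbitrary. Call this loss $\Delta_{L,d}$. For fixed $d$ and fixed signal-to-noise ratio (SNR) $v\ge1$, we prove
\[
\ln\frac1{\Delta_{L,d}}\sim\frac{\pi^2d^2}{1+v}\,\frac{L}{\ln L}\qquad(L\to\infty).
\]
The order $L/\ln L$ is also correct for $0<v<1$. Thus the polynomial error of the central limit theorem is not forced by discreteness, even with one bit per entry. It comes from giving all the entries one distribution, and suitably varied biases remove it. The converse holds for every dictionary on these levels, random or not.

The loss $\Delta_{L,d}$ is defined by letting the codelength, and hence the section size, grow for each $L$. It isolates the cost of the alphabet from the cost of finite length. Our dictionaries are also reliable at fixed rates below $C$ when the section size is polynomial in $L$, but we claim no improvement of the finite-length gap in that regime.

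The closest work outside SS codes concerns finite constellations. Wu and Verd\'u \cite{WV10} showed that a free choice of distribution on $m$ points gives exponentially small loss, and Ma, Wu and Yang \cite{MWY24} proved that $e^{-\Theta(m)}$ is the true order. Abbe and Barron \cite{AB11} used the binomial constellation, with polynomial loss, because it is a sum of independent binary layers. A symbol of an SS code takes up to $dL+1$ values but must be such a sum. Our theorem shows that, for fixed $d$, this requirement costs a factor of order $\ln L$ in the exponent.

Several ingredients are known. By Jacobi's triple product, the discrete Gaussian distribution is that of an infinite signed sum of independent Bernoulli variables; see Kemp \cite{Kemp}. Cutting this sum off gives only a bound $e^{-c\sqrt L}$, and our main task is to replace it by a finite sum of optimal length. This is an equal-weight quadrature problem (compare \cite{GP17}), and it uses a sampling inequality of the kind studied by Rakhmanov \cite{Rak07}. Zero-free sectors of generating functions were used by Michelen and Sahasrabudhe \cite{MS19} to prove central limit theorems. We use them to limit the accuracy of such a theorem. The random coding step is standard; compare \cite{SC17}.

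In the following sections, we review SS codes, state the theorem and reduce it to an approximation lemma, and then prove that lemma.

Rates are in nats, and $\ii=\sqrt{-1}$. The letter $c$ denotes positive constants that may change from line to line. Constants, including implied ones, may depend on $v$, $d$ and fixed auxiliary parameters. They do not depend on the code size or on the parameter $s$ used below.

\section{Review of SS codes}

\subsection{Problem Setting}
We normalize the noise variance to one, so that the power constraint equals the SNR $v$ and $C=\frac12\ln(1+v)$. Let $Z\sim N(0,1)$. For a bounded random variable $V$ independent of $Z$, put
\[
I(V)=I(V;V+Z),\qquad D(V)=D\bigl(P_{V+Z}\,\|\,N(0,1+v)\bigr),\qquad
\Xi(t)=|\E e^{\ii tV}|.
\]
Expanding the divergence gives
\begin{equation}\label{eq:gap}
C-I(V)=D(V)+\frac{v-\E V^2}{2(1+v)}.
\end{equation}
Pinsker's inequality, applied to the characteristic function of $V+Z$, gives
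\begin{equation}\label{eq:pinsker}
\bigl|\Xi(t)-e^{-vt^2/2}\bigr|\le e^{t^2/2}\sqrt{2D(V)}\qquad(t\in\mathbb R).
\end{equation}

\subsection{Encoding and Maximum Likelihood Decoding}
The dictionary $X\in\mathbb R^{n\times LM}$ has $L$ sections of $M$ columns. The message is uniform on the set $\mathcal B$ of vectors $\beta\in\{0,1\}^{LM}$ with a single 1 in each section, so the rate is $R=(L\ln M)/n$. The receiver observes $Y$, which is $X\beta$ plus standard Gaussian noise, and outputs a minimizer $\hat\beta$ of $\|Y-X\beta\|$ over $\mathcal B$. Let $\mathcal E_{\alpha_0}$ be the event that at least $\alpha_0L$ sections are decoded wrongly. The block error event is $\mathcal E_{1/L}$. For a random dictionary, $\bar{\mathbb P}$ denotes probability over the dictionary, the message and the noise.

We call $X$ a \emph{$d$-dictionary} if its entries lie in an arithmetic progression with $d+1$ terms. Fix $L$ and $d$. A rate is achievable if it is the limit of the rates of a sequence of $d$-dictionaries with $L$ sections such that $n\to\infty$, the block error probability tends to zero, and
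\[
\frac1{M^L}\sum_{\beta\in\mathcal B}\frac{\|X\beta\|^2}{n}\le v .
\]
Let $C_{L,d}$ be the supremum of the achievable rates, and put $\Delta_{L,d}=C-C_{L,d}$.

Let $\mathcal V_{L,d}$ be the set of random variables
\[
V=b+h(U_1+\dots+U_L),\qquad b\in\mathbb R,\quad h\ge0,
\]
where the $U_l$ are independent with values in $\{0,\dots,d\}$. For a fixed $d$-dictionary and a uniform message, each coordinate of $X\beta$ belongs to $\mathcal V_{L,d}$.

\section{SS codes with equally spaced dictionary}

\subsection{Method to generate dictionary}\label{sec:gen}
Take $V\in\mathcal V_{L,d}$ and let $Q_l$ be the distribution of $b/L+hU_l$. For each row $i$, draw an independent uniform permutation $\sigma_i$ of $\{1,\dots,L\}$. Given the permutations, draw all entries independently, using $Q_{\sigma_i(l)}$ in row $i$ of section $l$. The result is a $d$-dictionary. The permutations make the sections statistically equivalent even when the $Q_l$ are very different. The decoder does not need to know them.

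\subsection{The binomial and i.i.d.\ dictionary cases}
Suppose that the entries are i.i.d., that $V$ is the sum of $L$ of them, and that $\E V^2\le v$. Then $I(\beta;Y|X)\le nI(V)$, so by Fano's inequality and \eqref{eq:gap} the ensemble loses at least $D(V)$. For the binomial dictionary of \cite{TT25} and $dL\ge v$,
\[
\Xi(1)=\cos^{dL}\sqrt{v/(dL)}\le\exp\{-v/2-v^2/(12dL)\}.
\]
Hence $D(V)\ge c(dL)^{-2}$ by \eqref{eq:pinsker}. No other common distribution avoids polynomial loss. The following proof uses the Toeplitz rank idea of \cite{MWY24}.

\begin{proposition}\label{prop:iid}
Fix $d$ and $v>0$. If $V\in\mathcal V_{L,d}$ has identically distributed summands, whose distribution may depend on $L$, then $D(V)\ge cL^{-(2d+1)(2d+2)}$.
\end{proposition}

\begin{proof}
The function $\Xi^{2/L}$ is the characteristic function of the difference of two independent copies of $hU_1$, which has at most $2d+1$ atoms. So the matrix $(\Xi(i-j)^{2/L})_{0\le i,j\le2d+1}$ is singular. With $\rho=e^{-v/L}$, Vandermonde's formula gives
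\[
\det\bigl(\rho^{(i-j)^2}\bigr)_{0\le i,j\le2d+1}=\prod_{i<j}\bigl(1-\rho^{2(j-i)}\bigr)\ge cL^{-(2d+1)(d+1)}.
\]
We may assume that $D(V)$ is small. Then the entries of the two matrices, and hence their determinants, differ by $O(\sqrt{D(V)})$ by \eqref{eq:pinsker}.
\end{proof}

\subsection{Performance of Maximum Likelihood Decoding}
To state the theorem, define
\[
\kappa_v=\frac1{1+v}\quad(v\ge1),\qquad \kappa_v=\frac{1+v}{4v}\quad(0<v<1).
\]

\begin{theorem}\label{thm:main}
For every fixed integer $d\ge1$ and every fixed $v>0$,
\[
\frac{\pi^2d^2}{1+v}\le\liminf_{L\to\infty}\frac{\ln L}{L}\ln\frac1{\Delta_{L,d}}
\le\limsup_{L\to\infty}\frac{\ln L}{L}\ln\frac1{\Delta_{L,d}}\le\pi^2d^2\kappa_v .
\]
In particular, for $v\ge1$ the limit exists and equals $\pi^2d^2/(1+v)$.
\end{theorem}

Thus, for fixed $d$ and $v\ge1$, the number of sections needed for a loss $\Delta\to0$ is
\[
(1+o(1))\,\frac{1+v}{\pi^2d^2}\,\ln\frac1\Delta\,\ln\ln\frac1\Delta ,
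\]
while the binomial dictionary needs at least $c\Delta^{-1/2}$ sections. The theorem follows from three lemmas, each valid for every $d\ge1$ and $v>0$.

\begin{lemma}\label{lem:code}
Let $V\in\mathcal V_{L,d}$ with $\E V^2\le v$, and generate $X$ as in Section~\ref{sec:gen}. For all $n$ and $M$ with $R<I(V)$, and all $\alpha_0\in(0,1]$,
\[
\bar{\mathbb P}[\mathcal E_{\alpha_0}]\le2^L\exp\{-c_vn\alpha_0^2(I(V)-R)^2\},
\]
where $c_v>0$ depends only on $v$.
\end{lemma}

\begin{lemma}\label{lem:conv}
As $L\to\infty$,
\[
\inf_{V\in\mathcal V_{L,d}}D(V)\ge\exp\{-(\pi^2d^2\kappa_v+o(1))L/\ln L\}.
\]
\end{lemma}

\begin{lemma}\label{lem:ach}
For all large $L$ there is $V_L\in\mathcal V_{L,d}$ with $\E V_L=0$, $\E V_L^2=v$ and
\[
D(V_L)\le\exp\Bigl\{-\Bigl(\frac{\pi^2d^2}{1+v}-o(1)\Bigr)\frac L{\ln L}\Bigr\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider any $d$-dictionary that meets the power constraint and has block error probability $p$. Fano's inequality and \eqref{eq:gap} give
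\[
(1-p)R-\frac{\ln2}n\le\frac1n\sum_{i=1}^nI\bigl((X\beta)_i\bigr)\le C-\inf_{V\in\mathcal V_{L,d}}D(V).
\]
So Lemma~\ref{lem:conv} bounds $\Delta_{L,d}$ from below.

For the other direction, fix $L$ and $\lambda\in(0,1)$, and generate $X$ from $\lambda V_L$. Its average power is a mean of $n$ independent bounded variables with expectation $\lambda^2v$, so the constraint holds with probability tending to one. By Lemma~\ref{lem:code} with $\alpha_0=1/L$, every rate below $I(\lambda V_L)$ is achievable. Letting $\lambda\to1$ gives $\Delta_{L,d}\le C-I(V_L)=D(V_L)$, and Lemma~\ref{lem:ach} applies.
\end{proof}

We add two remarks. First, if $M=L^a$ and $a>0$, $0<R<C$ and $\alpha_0$ are fixed, then $2^L=e^{o(n)}$. Lemma~\ref{lem:code} then shows that $\bar{\mathbb P}[\mathcal E_{\alpha_0}]$ is exponentially small in $n$ for the dictionaries generated from $V_L$.

Second, suppose that each $Q_l$ must be the distribution of a sum of $d$ independent signs of a common amplitude, with arbitrary biases. Then $V\in\mathcal V_{dL,1}$. For $v\ge1$, Lemmas~\ref{lem:conv} and~\ref{lem:ach} show that the best exponent of $D(V)$, allowing a common offset, has $d$ in place of $d^2$. So for $d\ge2$, sums of independent trials do not make the best use of $d+1$ levels.

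\subsection{Proof of Lemma \ref{lem:code}}
Fix a set of $l\ge\alpha_0L$ sections. In one row, let $V'$ be their contribution to the transmitted symbol, and let $f$ be the density of $V'+Z$ given the permutation of that row. Put
\[
\imath=-Z^2/2-\ln\bigl(\sqrt{2\pi}f(V'+Z)\bigr),\qquad I_l=\E\,\imath .
\]
By exchangeability, $I_l$ depends only on $l$. The increment $I_l-I_{l-1}$ is the mutual information between one of the $l$ summands and $V'+Z$, given the permutation. It is nonincreasing in $l$ by data processing. Hence $I_l\ge(l/L)I_L=(l/L)I(V)$.

Condition on the permutations, the transmitted columns and the noise. Consider a message that is wrong in exactly the chosen sections. By Markov's inequality, it is at least as likely as the true message with probability at most $\exp(-\sum_{i}\imath_i)$, where $\imath_i$ is the value of $\imath$ in row $i$. There are at most $M^l$ such messages, and $\min(1,x)\le x^\rho$ for $\rho\in[0,1]$. So the probability that the decoder selects one of them is at most
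\[
e^{\rho nRl/L}\bigl(\E e^{-\rho\imath}\bigr)^n .
\]

Since $\sqrt{2\pi}f\le1$, we have $-Z^2/2\le\imath\le-\ln(\sqrt{2\pi}f(V'+Z))$. The density $f$ has variance at most $1+v$, so Cauchy--Schwarz gives
\[
\int f\ln^2(\sqrt{2\pi}f)=O\Bigl(\int\sqrt f\Bigr)=O(\sqrt{2+v}).
\]
Taylor's formula now yields $\E e^{-\rho\imath}\le1-\rho I_l+B\rho^2$ for $0\le\rho\le1/2$, with $B$ depending only on $v$. We may take $B\ge C$. Choose $\rho=\alpha_0(I(V)-R)/(2B)$ and sum over the at most $2^L$ sets of sections. This gives the lemma with $c_v=1/(4B)$. \qed

\subsection{Proof of Lemma \ref{lem:conv}}
We use the two-constants theorem \cite{Ransford}. Let a function be analytic on a domain with modulus at most $B$, and at most $B'\le B$ on a part of the boundary. Then its modulus is at most $B(B'/B)^\omega$ at any point where that part has harmonic measure $\omega$.

Take any sequence $V\in\mathcal V_{L,d}$ with $L\to\infty$, and write $D(V)=e^{-K}$. We may assume $K\ge L/\ln^2L$. By \eqref{eq:pinsker},
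\[
1-h^2d^2L/4\le1-\operatorname{Var}V\le\Xi(1)^2\to e^{-v}.
\]
So $h>0$, and $s:=v/h^2$ satisfies $s=O(L)$. We show that a small loss forces $s$ to be large, and that a large $s$ requires many summands.

\emph{The lattice must be fine.} The function $\Xi$ is even and has period $2\pi/h$. Let $\tau$ be the least multiple of $2\pi/h$ that is at least $1$, and fix $\lambda\in(0,1/2)$. Since $\Xi(\lambda\tau)=\Xi((1-\lambda)\tau)$, \eqref{eq:pinsker} gives
\[
e^{-v\lambda^2\tau^2/2}\bigl(1-e^{-v(1-2\lambda)/2}\bigr)\le4e^{((1-\lambda)^2\tau^2-K)/2}.
\]
Hence $K\le(v\lambda^2+(1-\lambda)^2)\tau^2+O(1)$. As $K\to\infty$, we eventually have $\tau=2\pi/h$, that is, $\tau^2=4\pi^2s/v$. The infimum of $v\lambda^2+(1-\lambda)^2$ over $\lambda\in(0,1/2)$ is $v\kappa_v$. Therefore
\begin{equation}\label{eq:Ks}
K\le(4\pi^2\kappa_v+o(1))\,s .
\end{equation}

\emph{A fine lattice needs many summands.} Fix $w\in(0,\pi/d)$ and let $m_l(\theta)=\E e^{\theta U_l}$. On the strip $|\Im\theta|\le w$, the terms of $m_l(\theta)$ lie in a sector of opening $dw<\pi$. Thus
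\[
\cos(dw/2)\,m_l(\Re\theta)\le|m_l(\theta)|\le m_l(\Re\theta),
\]
and $\ln m_l$ is analytic there with $|\ln m_l(\theta)|\le d|\theta|+O(1)$. Define
\[
H(\theta)=\sum_{l=1}^L\bigl(\ln m_l(\theta)+\ln m_l(-\theta)\bigr),\qquad
F(\theta)=\frac{H(\theta)-s\theta^2}{\theta^2+16}.
\]
Then $F$ is analytic and $O(L)$ on the strip. At $\theta=\ii ht$ its numerator equals $2\ln(\Xi(t)e^{vt^2/2})$. Since $h\ge cL^{-1/2}$, \eqref{eq:pinsker} gives $F=O(e^{-K/2})$ on the segment $[-\ii/L,\ii/L]$.

Apply the two-constants theorem in the disc $|\theta|<2/L$ slit along this segment. By scale invariance, $F=O(Le^{-cK})$ for $|\theta|\le1/L$. The map $\zeta=\tanh(\pi\theta/(4w))$ takes the strip to the unit disc, and the image of $|\theta|\le1/L$ contains $|\zeta|\le c/L$. For real $\theta\ge1$ we have $\ln(1/\zeta)\ge e^{-\pi\theta/(2w)}$. Hadamard's three-circle theorem therefore gives
\[
|F(\theta)|\le O(L)\exp\bigl\{-cKe^{-\pi\theta/(2w)}/\ln L\bigr\}.
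\]

Fix $\delta\in(0,1)$ and put $\theta_1=(1-\delta)(2w/\pi)\ln L$. Since $K\ge L/\ln^2L$, we obtain $H(\theta)=s\theta^2+o(1)$ at $\theta=\theta_1$ and at $\theta=\theta_1-1$. On the real line, $0\le(\ln m_l)'\le d$, so $H'\le dL$. Hence $s(2\theta_1-1)\le dL+o(1)$. Letting $\delta\to0$ and $w\to\pi/d$, we get
\[
s\le(1+o(1))\frac{d^2L}{4\ln L}.
\]
Together with \eqref{eq:Ks}, this proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:ach}}
For $s>0$, define the entire function
\[
E(u)=\prod_{p\ge0}\bigl(1+ue^{-(p+1/2)/s}\bigr).
\]
Jacobi's triple product states that $E(u)E(1/u)$ is a constant multiple of $\sum_{j\in\mathbb Z}e^{-j^2/(2s)}u^j$. So the difference $S_0$ of two independent variables with generating function $E(u)/E(1)$ is discrete Gaussian: $\mathbb P[S_0=j]\propto e^{-j^2/(2s)}$.

Call a polynomial \emph{admissible} if it has degree at most $d$, nonnegative coefficients and constant term $1$. Let $\|\cdot\|_1$ be the sum of the absolute values of the coefficients of a power series. The following lemma is proved in Section~\ref{sec:approx}.

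\begin{lemma}\label{lem:approx}
For every $d\ge1$ and $\delta\in(0,1)$ there is $c>0$ with the following property. For all large multiples $s$ of $d$, some product $G$ of at most $(2/d^2+7\delta)s\ln s$ admissible polynomials satisfies $\|G-E\|_1\le e^{-cs\ln s}$.
\end{lemma}

Fix $\delta$, and let $s$ be the largest multiple of $d$ with $(4/d^2+14\delta)s\ln s\le L$. Let $S$ be the difference of two independent variables with generating function $G(u)/G(1)$. Each admissible factor corresponds to an independent summand in $\{0,\dots,d\}$. Writing $-U=(d-U)-d$ and adding constant summands, we see that $hS\in\mathcal V_{L,d}$ for all $h\ge0$.

The distributions of $S$ and $S_0$ differ by at most $4e^{-cs\ln s}$ in $\ell_1$. Since $|S|\le dL$ and $S_0$ has Gaussian tails, $\operatorname{Var}S\sim s$. Put $h^2=v/\operatorname{Var}S$, $V_L=hS$ and $v'=h^2s$. Then $v'\to v$.

Let $f$, $f_0$ and $g$ be the densities of $hS+Z$, $hS_0+Z$ and $N(0,1+v')$. Write $\varphi(\cdot\,;\mu,u)$ for the density of $N(\mu,u)$. Completing the square gives
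\[
\frac{f_0(y)}{g(y)}=
\frac{h\sum_j\varphi\bigl(hj;\frac{v'y}{1+v'},\frac{v'}{1+v'}\bigr)}{h\sum_j\varphi(hj;0,v')}
=1+O\bigl(e^{-2\pi^2s/(1+v')}\bigr),
\]
where the last step is Poisson summation and is uniform in $y$.

Put $r=f/g$ and $r_0=f_0/g$. From $|S|\le dL$ we get $\ln r\le\frac12\ln(1+v')+(dL)^2/(2s)=O(L^2)$. Where $r\le3$,
\[
r\ln r-r+1\le(r-1)^2\le2(r_0-1)^2+6|r-r_0|.
\]
Where $r>3$, the left side is at most $2|r-r_0|\ln r$. Integrating against $g$, we obtain
\[
D(f\|g)=O\bigl(e^{-4\pi^2s/(1+v')}\bigr)+O\bigl(L^2e^{-cs\ln s}\bigr).
\]
Among Gaussian distributions, the one with the mean and variance of $f$ minimizes the divergence, so $D(V_L)\le D(f\|g)$. Finally, $s\sim L/((4/d^2+14\delta)\ln L)$. Letting $\delta\to0$ slowly proves the lemma. \qed

\section{Approximation of the discrete Gaussian distribution}\label{sec:approx}
We call $t$ a \emph{node} of a product if $1+ut$ is one of its factors. The logarithm of $\prod_t(1+ut)$ is $\sum_{r\ge1}(-1)^{r-1}u^r(\sum_tt^r)/r$, so matching Taylor coefficients amounts to matching power sums of nodes.

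The nodes of $E$ lie on the positive axis. We bend them onto $d$ rays, with an exponentially small change of the power sums. On these rays, polynomials of degree proportional to $s$ cannot resolve distances much below $s^{-2/d}$ near the origin. We can therefore discard the smaller nodes and compensate by moving the others slightly. About $(2/d)s\ln s$ nodes remain, and each admissible factor holds $d$ of them.

\subsection{Two auxiliary lemmas}
Fix $\delta\in(0,1)$, let $s$ be a large multiple of $d$, and put
\[
\nu=\frac2d+\delta,\qquad
\mathcal O=\Bigl\{1-\frac{d+1}2,\ 2-\frac{d+1}2,\dots,d-\frac{d+1}2\Bigr\},\qquad
x_j=\Bigl(j+\frac12\Bigr)\frac ds .
\]
The nodes of $E$ are exactly the numbers $e^{-x_j-o/s}$ with $j\ge0$ and $o\in\mathcal O$.

For $0<\gamma<2\pi/d$, the \emph{star} is the union of the rays $\arg t=o\gamma$, $o\in\mathcal O$. Fix $\gamma$ so close to $2\pi/d$ that every sector between consecutive rays has opening at most $\pi\nu$, and
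\begin{equation}\label{eq:star}
\Re\bigl((-1)^{d-1}t^d\bigr)\ge|t|^d/2\quad\text{on the star.}
\end{equation}

By the $q$-binomial theorem, the coefficient of $u^r$ in $\prod_{o\in\mathcal O}(1+ue^{\ii o\gamma'})$ is
\[
\prod_{j=1}^r\frac{\sin((d-r+j)\gamma'/2)}{\sin(j\gamma'/2)},
\]
read as $\binom dr$ at $\gamma'=0$. This is positive for $0\le\gamma'\le\gamma$ and $0\le r\le d$.

Call $(t_o)_{o\in\mathcal O}$ an \emph{$\epsilon$-cluster} if it is invariant under conjugation as a multiset, and if $|t_o/\tau-e^{\ii o\gamma'}|\le\epsilon$ for all $o$, for some $\tau>0$ and $\gamma'\in[0,\gamma]$. By compactness, we can fix $\epsilon_0\in(0,1)$ such that $\prod_o(1+ut_o)$ is admissible for every $2\epsilon_0$-cluster.

\begin{lemma}\label{lem:bend}
There is $c_1>0$ such that, for all large $s$, there are $\epsilon_0$-clusters $(t_{j,o})_{o\in\mathcal O}$, $j\ge0$, with $|t_{j,o}|\le e^{4-x_j}$ and the following properties.
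\begin{enumerate}
\item[(a)] If $x_j\le1$, then $t_{j,o}=e^{-x_j-o/s}+O(e^{-c_1s})$.
\item[(b)] If $x_j\ge2\delta\ln s$, then $t_{j,o}=e^{-x_j+\ii o\gamma}(1+O(s^{-5}))$.
\item[(c)] For all integers $1\le r\le c_1s$,
\[
\Bigl|\sum_{j\ge0}\sum_{o\in\mathcal O}\bigl(t_{j,o}^r-e^{-r(x_j+o/s)}\bigr)\Bigr|\le e^{-c_1s}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:sample}
There is $c_2>0$ such that the following holds for all large $s$. Let $\mathcal T\subset\mathbb C$ be finite, and suppose that every point $t$ of the star with $s^{-\nu-\delta}\le|t|\le1/2$ is within $2d|t|/s$ of $\mathcal T$. Then every polynomial $P$ of degree at most $c_2s$ satisfies
\[
\max_{|t|\le s^{-\nu}}|P(t)|\le11\max_{t\in\mathcal T}|P(t)|.
\]
\end{lemma}

\subsection{Proof of Lemma \ref{lem:bend}}
For $d=1$, take $t_{j,0}=e^{-x_j}$. Assume $d\ge2$, and put $\eta=\min(\delta,\epsilon_0)/2$.

\emph{An analytic switch.} For a large constant $W$, let $\chi$ be the distribution function of the probability density proportional to
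\[
\exp\bigl\{-e^{-\theta/\delta}-(\theta-W^2)^2/(2W^2)\bigr\}.
\]
It extends to an entire function, and the normalizing constant is asymptotic to $\sqrt{2\pi}W$ as $W\to\infty$. The factor $\exp(-e^{-\theta/\delta})$ has modulus at most $e$ for $\Re\theta\ge0$, and at most $\exp(-\frac12e^{-\Re\theta/\delta})$ for $|\Im\theta|\le\delta$. Integration along horizontal lines gives the following bounds.
\begin{enumerate}
\item[(i)] If $|\Im\theta|\le\delta$ and $\Re\theta\le6$, then $|\chi(\theta)|\le\epsilon_W\exp(-\frac12e^{-\Re\theta/\delta})$, where $\epsilon_W\to0$ as $W\to\infty$.
\item[(ii)] If $|\Im\theta|\le5$ and $\Re\theta\ge0$, then $|\chi'(\theta)|\le2/W$ for large $W$. For fixed $W$, also $|1-\chi(\theta)|=O(e^{-c(\Re\theta)^2})$ there.
\end{enumerate}
Put $x_*=\delta\ln s$ and
\[
\psi(\theta)=s^{-2}-(s^{-2}+\gamma^2)\chi(\theta-x_*).
\]
Along the real line, $\psi$ passes from $s^{-2}$ to $-\gamma^2$.

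\emph{The clusters.} For positive $o\in\mathcal O$ and $|\Im x|\le\eta$, consider the equation
\begin{equation}\label{eq:z}
z^2=o^2\psi(x+z).
\end{equation}
Use the circle $|z|=\eta$ if $\Re x\le x_*+5$, and the circle $|z|=4$ if $\Re x\ge x_*+4$. By (i), (ii) and $o\gamma<\pi$, for large $W$ and $s$ we have
\begin{equation}\label{eq:34}
|o^2\psi(x+z)|\le\tfrac34|z|^2,\qquad o^2s^{-2}\le\tfrac34|z|^2
\end{equation}
on the circle. By Rouch\'e's theorem, \eqref{eq:z} has exactly two solutions $z_o(x)$ and $z_{-o}(x)$ inside it, counted with multiplicity. Where both circles apply, they give the same pair. Put $z_0=0$ if $d$ is odd, and define
\[
t_{j,o}=e^{-x_j-z_o(x_j)}.
\]

For real $x$, the solutions are invariant under conjugation. If $x\le x_*+4$, then $|z_o|\le\eta$, and we get an $\epsilon_0$-cluster with $\gamma'=0$. If $x\ge x_*+4$, put $\gamma'=\gamma\sqrt{\chi(x-x_*)}$. By (ii), $\psi(x+z)$ is uniformly as close to $-\gamma'^2$ on $|z|\le4$ as we wish, once $W$ and $s$ are large. By Rouch\'e's theorem, we can label the solutions so that $z_o$ is close to $-\ii o\gamma'$ for all $o$. We fix $W$ so that this gives an $\epsilon_0$-cluster.

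For $0\le x\le1$, (i) gives $\psi(x+z)=s^{-2}+O(e^{-cs})$ on $|z|\le\eta$. For $x\ge2x_*$, (ii) gives $\psi(x+z)=-\gamma^2+O(e^{-c\ln^2s})$ on $|z|\le4$. With suitable labels, Rouch\'e's theorem now gives (a) and (b).

\emph{The power sums.} Let $1\le r\le s/8$, $f(\theta)=e^{-r\theta}$, and
\[
F(x)=\sum_{o\in\mathcal O}\bigl(f(x+z_o(x))-f(x+o/s)\bigr).
\]
The argument principle and an integration by parts on the circle give
\begin{align}
F(x)&=-\sum_{o>0}\frac1{2\pi\ii}\oint f'(x+z)\ln\frac{1-o^2\psi(x+z)/z^2}{1-o^2s^{-2}/z^2}\,dz\notag\\
&=\sum_{o>0}\sum_{m\ge1}\frac{o^{2m}}{m\,(2m-1)!}\,
\frac{d^{2m-1}}{dx^{2m-1}}\Bigl[f'(x)\bigl(\psi(x)^m-s^{-2m}\bigr)\Bigr].\label{eq:lagrange}
\end{align}
In the second line, we expanded the logarithms and used Cauchy's formula.

For $|A|,|A_0|\le3/4$ we have $|A^m-A_0^m|/m\le(3/4)^{m-1}|A-A_0|$. By \eqref{eq:34}, the $m$th term of \eqref{eq:lagrange} is therefore at most $O((3/4)^m)$ times the maximum of $|f'(x+z)\chi(x+z-x_*)|$ on the circle. If $\Re x\le0$, then (i) gives
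\[
|\chi(x+z-x_*)|\le\exp\bigl(-\tfrac s4e^{|\Re x|/\delta}\bigr)\le e^{-s(1+|\Re x|)/4}.
\]
So, throughout $|\Im x|\le\eta$, the $m$th term is bounded by
\begin{equation}\label{eq:dom}
O\bigl((3/4)^mre^{4r}\bigr)\times
\begin{cases}e^{-r\Re x},&\Re x\ge0,\\ e^{-s/4-s|\Re x|/8},&\Re x<0.\end{cases}
\end{equation}

Each term of \eqref{eq:lagrange} is the derivative of a function that vanishes at $\pm\infty$, by the same bounds and Cauchy's estimates. Dominated convergence gives $\int_{\mathbb R}F=0$. Apply Poisson summation with step $d/s$, and shift the Fourier integrals to the lines $\Im x=\pm\eta$. By \eqref{eq:dom},
\[
\sum_{j\in\mathbb Z}F(x_j)=O\bigl(s^2e^{4r}e^{-2\pi\eta s/d}\bigr).
\]
The terms with $j<0$ contribute $O(se^{4r}e^{-s/4})$. This proves (c) for small enough $c_1$. \qed

\subsection{Proof of Lemma \ref{lem:sample}}
Assume $P\ne0$, and put $k=\lfloor c_2s\rfloor$, $A=2^{d+4}$ and
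\[
\tilde P(t)=P(t)\exp\{-Ak(-1)^{d-1}t^d\}.
\]
Let $\mu$ be the maximum of $|\tilde P|$ on the part of the star in the closed unit disc, attained at $t_0$.

On a segment of the star of length $1/8$ starting at $0$, we have $|P|\le\mu e^{Ak8^{-d}}$. By Bernstein's growth lemma, a polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|z|+1)^k$ at $z\in\mathbb C$. Hence
\[
|P|\le35^k\mu e^{Ak8^{-d}}\quad\text{on the unit disc.}
\]
By \eqref{eq:star}, $|\tilde P|\le(35e^{-4})^k\mu<\mu$ at the points of the star with $1/2\le|t|\le1$. So $|t_0|<1/2$. Also, $|\tilde P|\le\mu e^{O(k)}$ on the unit disc.

Take a sector of the unit disc between consecutive rays, with opening $\pi\nu'\le\pi\nu$. After a rotation, $z=t^{1/\nu'}$ maps it to the upper half disc. There the arc has harmonic measure $\frac2\pi\arctan\bigl(2\Im z/(1-|z|^2)\bigr)$. Let $\phi(t)$ be the angle between $t$ and the nearest ray. The two-constants theorem gives
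\[
|\tilde P(t)|\le\mu\exp\{Bk|t|^{1/\nu}\phi(t)\}\qquad(|t|\le3/4),
\]
with $B\ge1$ independent of $c_2$ and $s$. If $c_2$ is small, it follows that $|\tilde P|\le e\mu$ on both of the discs
\[
|t|\le s^{-\nu}\qquad\text{and}\qquad|t-t_0|\le|t_0|/(2Bk).
\]

If $|t_0|\ge s^{-\nu-\delta}$, choose $t_1\in\mathcal T$ within $2d|t_0|/s$ of $t_0$. The Schwarz lemma in the second disc gives
\[
|\tilde P(t_1)-\tilde P(t_0)|\le8edBc_2\mu\le\mu/2
\]
for small $c_2$. Otherwise, choose $t_1\in\mathcal T$ nearest to a point of the star of modulus $s^{-\nu-\delta}$. The Schwarz lemma in the first disc then bounds the same difference by $O(\mu s^{-\delta})\le\mu/2$.

In both cases, $t_1$ is at angle $O(1/s)$ from the star, so \eqref{eq:star} gives $|P(t_1)|\ge|\tilde P(t_1)|\ge\mu/2$. Finally, on $|t|\le s^{-\nu}$ we have $k|t|^d=O(1/s)$, since $\nu d\ge2$. Hence $|P(t)|\le2e\mu\le11|P(t_1)|$ there. \qed

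\subsection{Proof of Lemma \ref{lem:approx}}
\emph{Step 1: Cutting the tail.} Let $m=\lceil5/\delta\rceil$. There are finitely many numbers $y_0,\dots,y_{B-1}\in(0,2)$, independent of $s$, with
\begin{equation}\label{eq:y}
\sum_{p<B}y_p^r=\sum_{p\ge0}e^{-pr}\qquad(1\le r\le m).
\end{equation}
Indeed, start from $y_p=e^{-p}$ with $B$ large. The Jacobian of the left sides with respect to $y_0,\dots,y_{m-1}$ is of Vandermonde type and nonsingular. So a small change of these $m$ numbers absorbs the omitted terms.

Take the nodes of Lemma~\ref{lem:bend}, and put $\tilde E(u)=\prod_{j\ge0}\prod_o(1+ut_{j,o})$. Let $J$ be the least index with $x_J\ge(\nu+4\delta)\ln s$, and define
\[
T_0(u)=\prod_{j<J}\prod_{o}(1+ut_{j,o})\times
\prod_{J\le j<J+s/d}\ \prod_{p<B}\ \prod_{o}\bigl(1+uy_pe^{-x_j+\ii o\gamma}\bigr).
\]
The nodes of $T_0$ form $J+Bs/d$ clusters, each an $\epsilon_0$-cluster.

Let $\tau=e^{-x_J}$. Since $x_{j+s/d}=x_j+1$, \eqref{eq:y} and Lemma~\ref{lem:bend}(b) show that the $r$th power sums of the removed and the inserted nodes differ by $O(s^{-4}\tau^r)$ for $r\le m$. For all $r$, both sums are $O(s(2\tau)^r)$. If $|u|\le s^{\nu+3\delta}$, then $|u|\tau\le s^{-\delta}$. Hence $\Gamma=\tilde E/T_0$ is analytic on this disc, and
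\begin{equation}\label{eq:Gamma}
\Gamma(u)=1+O(s^{-4})\qquad(|u|\le s^{\nu+3\delta}).
\end{equation}

\emph{Step 2: Expressing the error by partial fractions.} Let $k=\lfloor\varepsilon s\rfloor$, where the constant $\varepsilon>0$ satisfies $\varepsilon\le\min(c_1,c_2,1/16)$ and $(16e)^\varepsilon\le e^{c_1/4}$. Let $\mathcal T_1$ consist of the nodes $t_{j,o}$ with $x_j\le1$, and $\mathcal T_2$ of those with $2\delta\ln s\le x_j<x_J$. Put $\mathcal T=\mathcal T_1\cup\mathcal T_2$.

For a power series $A=\sum A_ru^r$ and a polynomial $P=\sum_{r\le k}P_rt^r$, define
\[
\Lambda_A(P)=\sum_{r\le k}(-1)^rA_rP_r .
\]
We bound this functional for the two terms of
\[
E/T_0-1=(\Gamma-1)+\Gamma\,(E/\tilde E-1).
\]

By Lemma~\ref{lem:bend}(b), the set $s^{2\delta}\mathcal T_2$ satisfies the hypothesis of Lemma~\ref{lem:sample}. Hence $|P|\le11\max_{\mathcal T_2}|P|$ on $|t|\le s^{-\nu-2\delta}$. Cauchy's estimates and \eqref{eq:Gamma} give
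\[
|\Lambda_{\Gamma-1}(P)|\le O(s^{-4})\sum_{r\ge0}s^{-\delta r}\max_{\mathcal T_2}|P|=O(s^{-4})\max_{\mathcal T_2}|P|.
\]

By Lemma~\ref{lem:bend}(c) and \eqref{eq:Gamma}, the coefficients of the second term up to order $k$ are $O(e^{-c_1s/2})$. For $0\le p\le k$, let $\xi_p$ be a point of $\mathcal T_1$ nearest to $1/2+p/(2k)$. By Lemma~\ref{lem:bend}(a), $|\xi_p|\le1$ and $|\xi_p-\xi_{p'}|\ge|p-p'|/(4k)$. Lagrange interpolation at these points gives
\[
\|P\|_1\le\sum_{p=0}^k\frac{2^k(4k)^k}{p!\,(k-p)!}\max_{\mathcal T_1}|P|\le(16e)^k\max_{\mathcal T_1}|P|.
\]
So the second term contributes $O(e^{-c_1s/4})\max_{\mathcal T_1}|P|$.

Thus $|\Lambda_{E/T_0-1}(P)|\le O(s^{-4})\max_{\mathcal T}|P|$. By the Hahn--Banach theorem, there are complex weights $a_t$ with $\sum_{t\in\mathcal T}|a_t|=O(s^{-4})$ such that this functional equals $\sum_{t}a_tP(t)$. Taking $P=1,t,\dots,t^k$, we get
\begin{equation}\label{eq:pf}
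\frac{E(u)}{T_0(u)}\equiv1+\sum_{t\in\mathcal T}\frac{a_t}{1+ut}\pmod{u^{k+1}}.
\end{equation}
The left side has real coefficients, so by averaging with the conjugate identity we may assume $a_{\bar t}=\overline{a_t}$.

\emph{Step 3: Moving the nodes.} Let $\Pi(u)=\prod_{t\in\mathcal T}(1+ut)$, and let $\tilde\Pi$ be $\Pi$ times the right side of \eqref{eq:pf}. Then $\tilde\Pi$ is a real polynomial of the same degree as $\Pi$, and $\tilde\Pi(0)=1$.

By Lemma~\ref{lem:bend}(a) and (b), distinct $t,t'\in\mathcal T$ satisfy $|1-t'/t|\ge1/(2s)$. If $|1+ut|\le1/(8s)$, then
\[
|1+ut'|\ge|1-t'/t|-\frac{|t'/t|}{8s}\ge\frac1{4s}.
\]
So the discs $|1+ut|\le1/(8s)$, $t\in\mathcal T$, are disjoint. On their boundaries, the sum in \eqref{eq:pf} is $O(s^{-3})$. By Rouch\'e's theorem, $\tilde\Pi$ has exactly one zero in each disc. That is,
\[
\tilde\Pi(u)=\prod_{t\in\mathcal T}(1+u\tilde t),\qquad\tilde t=t(1+O(1/s)),
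\]
and the map $t\mapsto\tilde t$ commutes with conjugation. It therefore turns $\epsilon_0$-clusters into $2\epsilon_0$-clusters. Hence $T=T_0\tilde\Pi/\Pi$ is a product of $J+Bs/d$ admissible polynomials. By \eqref{eq:pf}, $T\equiv E\pmod{u^{k+1}}$.

\emph{Step 4: Rescaling.} Let $\ell=\lceil\delta\ln s\rceil$, and let $E_0$ be the product of the first $s\ell$ linear factors of $E$. It is a product of $s\ell/d$ admissible polynomials, and $E(u)=E_0(u)E(ue^{-\ell})$. Define
\[
G(u)=E_0(u)\,T(ue^{-\ell}).
\]
The number of its admissible factors is
\[
J+\frac{(B+\ell)s}d=\frac sd\Bigl(\Bigl(\frac2d+6\delta\Bigr)\ln s+O(1)\Bigr)
\le\Bigl(\frac2{d^2}+7\delta\Bigr)s\ln s .
\]
The functions $E_0$, $E$ and $T$ have nonnegative coefficients. For each of them, the moduli of the nodes sum to $O(s)$, so the value at $1$ is $e^{O(s)}$. Since $T$ and $E$ agree up to order $k$,
\[
\|G-E\|_1\le E_0(1)\,e^{-\ell(k+1)}\bigl(T(1)+E(1)\bigr)\le e^{O(s)-\delta\varepsilon s\ln s}.
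\]
This proves Lemma~\ref{lem:approx}, and completes the proof of Theorem~\ref{thm:main}. \qed

\section{Conclusion}
For fixed $d$ and fixed SNR $v$, we proved that the best SS codes with $L$ sections and $d+1$ equally spaced levels lose $\exp\{-\Theta(L/\ln L)\}$ of capacity. For $v\ge1$, the constant in the exponent is $\pi^2d^2/(1+v)$. The constant for $v<1$, the case where $d$ grows with $L$, and the case of unequally spaced levels are not settled here. We have also not addressed efficient decoding, or how large $L$ must be for the construction to improve on the binomial dictionary.

\end{document}
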